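\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\gn}[1]{{|\!|\!|}#1{|\!|\!|}}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp, dimension-free recovery of low-rank matrices\\ from noisy sub-Gaussian sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The double sketch algorithm reconstructs a low-rank matrix from noisy sketches of its rows and its columns. Ma, St\"oger and Zhu bounded its error for two complex Gaussian sketches of equal size, and their bound grows like the square root of the ambient dimension. We prove a bound that is free of the ambient dimension, holds for sub-Gaussian sketching matrices such as random signs, and covers every amount of oversampling, including none. In the Frobenius and spectral norms it is optimal for this algorithm up to a constant. The main tool is a sharp estimate for the oblique projection that a sub-Gaussian matrix induces on an arbitrary fixed subspace. Applications to low-rank approximation and low-tubal-rank tensors follow.
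\end{abstract}

\section{Introduction}

A large matrix $X_0$ of size $n_1\times n_2$ and rank $r_0$ can be stored through two thin products $SX_0$ and $\tilde SX_0^*$, where $S$ and $\tilde S$ are random. The double sketch algorithm \cite{fazel,woolfe} rebuilds $X_0$ from these products by solving one small least-squares problem. When the products are corrupted by additive errors $Z$ and $\tilde Z$, one needs to know how much the algorithm amplifies them.

Ma, St\"oger and Zhu \cite[Theorem 2]{msz} gave the following answer. Suppose that $S$ and $\tilde S$ are complex Gaussian with $r$ rows each, $r_0<r<n_1$, that $(\tilde S,\tilde Z)$ is independent of $S$, and that $\tilde SX_0^*+\tilde Z$ has rank $r$. Then, with probability at least $1-\delta_1-\delta_2-\epsilon$, the output $X$ obeys
\begin{equation}\label{eq:msz}
\gn{X-X_0}\le \frac{\sqrt{r(n_1-r)}\,\gn{\tilde Z}}{\sqrt{\delta_1}\big(\sqrt r-\sqrt{r_0}-\sqrt{\log(1/\delta_2)}\big)}+\frac{\sqrt r\,\gn{Z}}{\sqrt{\log(1/(1-\epsilon))}}
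\end{equation}
in a wide class of norms, provided the denominators are positive. They point out that their argument does not extend to sub-Gaussian matrices, and they leave open the noise robustness of sketches of unequal sizes.

In this work we settle both questions and determine the correct size of the error. In the Frobenius and nuclear norms, the factor $\sqrt{n_1-r}$ in \eqref{eq:msz} can be replaced by a constant, and in every other norm by $\sqrt{\min(r_0,n_1-r)}$. The same bounds hold, up to constants, for all sub-Gaussian sketching matrices and all sketch sizes (Theorem \ref{thm:main}). A matching lower bound is given in Theorem \ref{thm:lower}.

The difficulty lies in non-Gaussian sketches with little or no oversampling. The algorithm inverts $SQ$, where $Q$ has orthonormal columns and is otherwise arbitrary. This matrix is square or nearly square, it may be discrete, and its entries are dependent. Moreover, $(SQ)^\dagger$ acts on the sketch $SW$ of a residual $W$, and the two are no longer independent. In the square case, bounding them separately loses a factor $\sqrt r$. Theorem \ref{thm:subspace} overcomes both obstacles.

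\subsection{Low-rank matrix reconstruction}

Without noise, the estimator studied here is also called the generalized Nystr\"om approximation \cite{cw,tyuc,nakatsukasa}. For Gaussian sketches with oversampling, its mean squared error was bounded in \cite{tyuc}, building on \cite{hmt}, and Epperly and Webber \cite{ew} recently found the sharp worst-case value. These Gaussian formulas, combined with the error identity of \cite{msz}, readily give a dimension-free Frobenius bound under noise. They rely on rotation invariance, and the second moments involved are infinite for sketches of equal size. The experiments in \cite{ew} show Gaussian-like accuracy for random signs.

The guarantees for non-Gaussian sketches in \cite{sm,cemt} ask that the sketch size exceed the dimension of the sketched subspace by a constant factor. The precise formulas in \cite{dllm} assume a large stable rank. Wagner and Zuk \cite{wz} studied noisy Gaussian row and column measurements with a different estimator, which uses the rank of $X_0$.

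\subsection{Invertibility of random matrices}

Rudelson and Vershynin \cite{rv08,rv09} proved the optimal lower bound on the least singular value of a matrix with i.i.d.\ sub-Gaussian entries. This covers $SQ$ when $Q$ selects coordinates. Yang \cite{yang} allowed a deterministic rectangular factor of bounded aspect ratio, which covers square $SQ$ when $n_1=O(r)$. Square deterministic factors are treated in \cite{lp}. We need estimates that are uniform in $n_1$ and $Q$, and we need them for $(SQ)^\dagger SW$ as well as for $(SQ)^\dagger$.

\paragraph{Notations} The field $\F$ is $\R$ or $\mathbb C$, and $\beta=\dim_\R\F$. We write $|x|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $A^*$ for the adjoint and $A^\dagger$ for the pseudo-inverse. For $A\in\F^{m\times h}$, $\sigma_{\min}(A)$ is its $\min(m,h)$-th largest singular value, and $A_J$ consists of its rows indexed by $J$. An \emph{isometry} is a matrix with orthonormal columns. A matrix norm is \emph{admissible} if $\gn{AB}\le\|A\|\gn{B}$ and $\gn{A^*}=\gn{A}$; this is the class used in \cite{msz}. We regard vectors and matrices as points of a real Euclidean space with inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$. Their \emph{real coordinates} are the real and imaginary parts of their entries. The letters $C,c,c_1,\dots$ denote positive constants that depend only on the parameter $K$ in Definition \ref{def:sg}. Unnumbered constants may change from line to line.

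\paragraph{Organization of the paper} Section \ref{sec:background} describes the model and the algorithm. Section \ref{sec:main} contains the results and Section \ref{sec:proof} their proofs. The Appendix states the published tools we use, together with two auxiliary lemmas.

\section{Problem formulation and background}\label{sec:background}

\begin{definition}[Sub-Gaussian sketching matrix]\label{def:sg}
Let $\xi$ be a real random variable with mean zero and variance one such that $\E e^{\lambda\xi}\le e^{K^2\lambda^2/2}$ for all $\lambda\in\R$, and let $\xi'$ be an independent copy. A sub-Gaussian sketching matrix has i.i.d.\ entries, distributed as $\xi$ if $\F=\R$ and as $(\xi+i\xi')/\sqrt2$ if $\F=\mathbb C$. It is called Gaussian if $\xi\sim N(0,1)$.
\end{definition}

Let $X_0\in\F^{n_1\times n_2}$, and let $S\in\F^{\ell\times n_1}$ and $\tilde S\in\F^{r\times n_2}$ be such matrices, possibly with different laws. We observe
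\begin{equation}\label{eq:model}
Y=SX_0+Z,\qquad \tilde Y=\tilde SX_0^*+\tilde Z .
\end{equation}
As in \cite{msz}, we assume throughout that $(\tilde S,\tilde Z)$ is independent of $S$. The matrix $\tilde Z$ may depend on $\tilde S$, and $Z$ may depend on everything else.

The algorithm computes a thin QR factorization of $\tilde Y^*$, with orthonormal factor $Q$, and returns
\begin{equation}\label{eq:alg}
X=Q(SQ)^\dagger Y .
\end{equation}
For $\ell=r$ this is \cite[Algorithm 1]{msz}; the choice $\ell>r$ was recommended in \cite{tyuc}. We use only that $Q\in\F^{n_1\times r}$ is an isometry, determined by $\tilde Y$, whose range contains that of $\tilde Y^*$. In particular, $\tilde Y$ need not have full rank. We assume $1\le r_0\le r\le\min(\ell,n_1)$ and $r_0\le n_2$, and we measure oversampling by
\[
d=\ell-r+1,\qquad \tilde d=r-r_0+1 .
\]
Finally, put $m_0=\min(r_0,n_1-r)$.

\section{Main results}\label{sec:main}

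\subsection{Low-rank matrix recovery from noisy sketches}

\begin{theorem}[Robust recovery]\label{thm:main}
Let $X_0$ have rank at most $r_0$, let $S$ and $\tilde S$ be sub-Gaussian sketching matrices, and fix an admissible norm. For all $t,\tilde t\ge1$, with probability at least
\begin{equation}\label{eq:prob}
1-(C/t)^{\beta d}-(C/\tilde t)^{\beta\tilde d}-Ce^{-cr},
\end{equation}
the output \eqref{eq:alg} satisfies
\begin{equation}\label{eq:main}
\gn{X-X_0}\le t\,\tilde t\,\kappa\,\sqrt{\frac{\ell}{d}}\;\frac{\sqrt r}{\tilde d}\,\gn{\tilde Z}+t\,\frac{\sqrt\ell}{d}\,\gn{Z}.
\end{equation}
Here one may take
\[
\kappa=\begin{cases}
1 & \text{for the Schatten $q$-norms, $1\le q\le2$, including the nuclear and Frobenius norms},\\
1+\sqrt{r_0\tilde d/(rd)} & \text{for the spectral norm},\\
1+\sqrt{m_0/d} & \text{for every admissible norm}.
\end{cases}
\]
\end{theorem}

To compare with \eqref{eq:msz}, take $\F=\mathbb C$, $\ell=r$ and $t=C/\sqrt{\delta_1}$, and note that $\sqrt r/\tilde d\le1/(\sqrt r-\sqrt{r_0})$. At a fixed confidence level, two special cases are the following.
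\begin{itemize}
\item If $\ell=r=2r_0$, the Frobenius error is $O(\|\tilde Z\|_F+\sqrt r\|Z\|_F)$, whereas \eqref{eq:msz} gives $O(\sqrt{n_1-r}\,\|\tilde Z\|_F+\sqrt r\|Z\|_F)$.
\item If $\ell=2r=4r_0$, the error is $O\big((\gn{\tilde Z}+\gn{Z})/\sqrt r\big)$ in every admissible norm.
\end{itemize}

The constants in Theorem \ref{thm:main} are not explicit. In the Gaussian setting of \cite{msz}, however, the improvement comes with no loss in the constants. Let $V_0\in\F^{n_2\times r_0}$ be an isometry with $X_0=X_0V_0V_0^*$.

\begin{theorem}[Explicit constants]\label{thm:gauss}
Let $X_0$ have rank at most $r_0$, let $S$ and $\tilde S$ be complex Gaussian, let $\ell=r<n_1$, and fix an admissible norm. For $\delta_1,\epsilon\in(0,1)$, with probability at least $1-\delta_1-\epsilon$,
\[
\gn{X-X_0}\le\frac{\sqrt{r\,m_0}\,\gn{\tilde Z}}{\sqrt{\delta_1}\,\sigma_{\min}(\tilde SV_0)}+\frac{\sqrt r\,\gn{Z}}{\sqrt{\log(1/(1-\epsilon))}} .
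\]
For a Schatten $q$-norm with $1\le q\le2$, one may replace $m_0$ by $\min(2,m_0)$.
\end{theorem}

The bracket in the first denominator of \eqref{eq:msz} is the lower bound on $\sigma_{\min}(\tilde SV_0)$ used in \cite{msz}. Thus Theorem \ref{thm:gauss} replaces $n_1-r$ by $m_0$, or by $2$, and changes nothing else. The next result shows that the dependence of \eqref{eq:main} on $\ell$, $r$ and $r_0$ cannot be improved.

\begin{theorem}[Sharpness]\label{thm:lower}
Let $S$ and $\tilde S$ be Gaussian, let $n_1\ge r+r_0$, and let $\gn{\cdot}$ be the Frobenius or the spectral norm, with the corresponding $\kappa$. There are a matrix $X_0$ of rank $r_0$ and a nonzero $\tilde Z$, depending only on $\tilde S$, with the following property. For each $\lambda\ge0$ there is a $Z$ with $\gn{Z}=\lambda\gn{\tilde Z}$ such that, with probability at least $c$,
\[
\gn{X-X_0}\ge c\left(\kappa\sqrt{\frac\ell d}\,\frac{\sqrt r}{\tilde d}\gn{\tilde Z}+\frac{\sqrt\ell}{d}\gn{Z}\right).
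\]
\end{theorem}

\begin{remark}
An exponentially small term is unavoidable in \eqref{eq:prob}. Take real random signs, $\ell=r=r_0\ge2$, no noise, and $X_0=\operatorname{diag}(I_r,0)$. With probability $2^{-r}$ the first two rows of $Y$ coincide, and then $\operatorname{rank}X<r$.
\end{remark}

\subsection{Low-rank matrix approximation from noisy sketches}

The same estimates apply when $X_0$ is only close to a low-rank matrix.

\begin{corollary}[Low-rank approximation]\label{cor:approx}
Let $X_0$ be arbitrary, let $X_1$ be a best approximation of rank at most $r_0$, and let $S$ and $\tilde S$ be sub-Gaussian sketching matrices. With probability at least \eqref{eq:prob},
\[
\|X-X_0\|_F\le t\,\tilde t\sqrt{\frac{\ell\, r}{d\,\tilde d}}\left(\|X_0-X_1\|_F+\frac{\|\tilde Z\|_F}{\tilde d^{1/2}}\right)+t\frac{\sqrt\ell}{d}\|Z\|_F .
\]
\end{corollary}

For noiseless complex Gaussian sketches with $d,\tilde d\ge2$, \cite[Theorem 4.3]{tyuc} bounds the mean squared error by $\frac{\ell r}{(d-1)(\tilde d-1)}\|X_0-X_1\|_F^2$. Corollary \ref{cor:approx} gives the same order in probability for every sub-Gaussian law and every $X_0$, even when the oversampling is bounded or absent.

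\subsection{Application to sketching low-tubal-rank tensors}

For $\mathcal A\in\mathbb C^{n_1\times n_2\times n_3}$, let $\widehat{\mathcal A}_1,\dots,\widehat{\mathcal A}_{n_3}$ be its frontal slices after a unitary Fourier transform along the third mode. The tubal rank associated with the t-product of \cite{km} is the largest rank of these slices. In the Fourier domain, the tensor sketches of \cite{msz} take the form
\[
\widehat{\mathcal Y}_k=S(\widehat{\mathcal X}_0)_k+\widehat{\mathcal Z}_k,\qquad \widehat{\tilde{\mathcal Y}}_k=\tilde S(\widehat{\mathcal X}_0)_k^*+\widehat{\tilde{\mathcal Z}}_k,\qquad 1\le k\le n_3 .
\]
The estimate $\mathcal X$ is obtained by applying \eqref{eq:alg} for each $k$ and transforming back.

\begin{corollary}[Low-tubal-rank tensors]\label{cor:tensor}
Let $\mathcal X_0$ have tubal rank at most $r_0$, let $S$ and $\tilde S$ be complex sub-Gaussian sketching matrices, and let $(\tilde S,\tilde{\mathcal Z})$ be independent of $S$. With failure probability at most $n_3$ times that in \eqref{eq:prob},
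\[
\|\mathcal X-\mathcal X_0\|_F\le t\,\tilde t\sqrt{\frac\ell d}\,\frac{\sqrt r}{\tilde d}\|\tilde{\mathcal Z}\|_F+t\frac{\sqrt\ell}{d}\|\mathcal Z\|_F .
\]
\end{corollary}

\section{Proof of main results}\label{sec:proof}

Theorem \ref{thm:main} and its corollaries follow from one statement about a sketch and a fixed subspace.

\begin{theorem}[Sketching a fixed subspace]\label{thm:subspace}
Let $U\in\F^{n\times r}$ be a fixed isometry and $W$ a fixed matrix with $n$ rows. Let $S\in\F^{\ell\times n}$ be a sub-Gaussian sketching matrix with $d=\ell-r+1\ge1$, and put $\Pi=I-U(SU)^\dagger S$. For every $t\ge1$, with probability at least $1-(C/t)^{\beta d}-Ce^{-c\ell}$, the matrix $SU$ has rank $r$ and
\begin{align}
\|(SU)^\dagger\|&\le t\frac{\sqrt\ell}{d}, & \|(SU)^\dagger\|_F&\le t\sqrt{\frac rd},\label{eq:inv}\\
\|\Pi W\|&\le t\sqrt{\frac\ell d}\left(\|W\|+\frac{\|W\|_F}{\sqrt d}\right), & \|\Pi W\|_F&\le t\sqrt{\frac\ell d}\,\|W\|_F.\label{eq:proj}
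\end{align}
\end{theorem}

Its proof has three parts. First, we show that the kernel of a sketch inside the range of $U$ has no arithmetic structure. This follows the level-set strategy of \cite{rv08,rv09}, with an averaged measure of structure and a counting argument in the spirit of \cite{ltv}. To make the count independent of $n$, we use the Brascamp--Lieb inequality, which was applied to sections and projections of product measures in \cite{ball,rv15}.

Second, we track the residual while the rows of the sketch are added one at a time. Its squared norm is a product of factors whose conditional means agree with the Gaussian ones up to summable errors. This replaces the independence that is available in the Gaussian case.

Third, we stop this process $O(d)$ rows before the end and average over disjoint choices of the omitted rows. The averaging produces a vector with a short sketch, from which \eqref{eq:proj} follows.

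\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

We assume Theorem \ref{thm:subspace} for now. The algebra in this paragraph is essentially that of \cite{msz}. Put $\Pi=I-Q(SQ)^\dagger S$, $W=(I-QQ^*)X_0$ and $\tilde G=V_0^*\tilde S^*$. If $SQ$ has rank $r$, then $\Pi Q=0$, so
\begin{equation}\label{eq:error}
X-X_0=-\Pi W+Q(SQ)^\dagger Z .
\end{equation}
If $\tilde G$ has rank $r_0$, then $\tilde Y^*=X_0V_0\tilde G+\tilde Z^*$ gives $X_0=(\tilde Y^*-\tilde Z^*)\tilde G^\dagger V_0^*$. Since $(I-QQ^*)\tilde Y^*=0$, we get $W=-(I-QQ^*)\tilde Z^*\tilde G^\dagger V_0^*$. Consequently
\begin{equation}\label{eq:W}
\gn{W}\le\|\tilde G^\dagger\|\,\gn{\tilde Z},\qquad \|W\|_F\le\|\tilde G^\dagger\|_F\|\tilde Z\|,\qquad \operatorname{rank}W\le m_0 .
\end{equation}

By \eqref{eq:inv} applied to $\tilde S$ and $V_0$, outside an event of probability $(C/\tilde t)^{\beta\tilde d}+Ce^{-cr}$ the matrix $\tilde G$ has rank $r_0$, $\|\tilde G^\dagger\|\le\tilde t\sqrt r/\tilde d$ and $\|\tilde G^\dagger\|_F\le\tilde t\,(r_0/\tilde d)^{1/2}$. Now condition on $(\tilde S,\tilde Z)$. This fixes $Q$ and $W$ and leaves the law of $S$ unchanged, so Theorem \ref{thm:subspace} applies with $U=Q$. By \eqref{eq:inv}, the last term of \eqref{eq:error} has norm at most $t\sqrt\ell\,\gn{Z}/d$.

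It remains to bound $\Pi W$. For the Frobenius and spectral norms, combine \eqref{eq:proj} with \eqref{eq:W}. For the other norms, let $W=F\Sigma F_1^*$ be a compact SVD. Every admissible norm satisfies
\begin{equation}\label{eq:anynorm}
\gn{\Pi W}\le\|\Pi F\|\,\gn{W},
\end{equation}
and \eqref{eq:proj} applied to $F$ gives $\|\Pi F\|\le t\sqrt{\ell/d}\,(1+\sqrt{m_0/d})$. For the Schatten norm $\|\cdot\|_{S_q}$ with $1\le q<2$, H\"older's inequality gives
\begin{equation}\label{eq:schatten}
\|\Pi W\|_{S_q}\le\|\Pi F\Sigma^{q/2}\|_F\,\|W\|_{S_q}^{1-q/2},\qquad\text{where}\quad\|F\Sigma^{q/2}\|_F=\|W\|_{S_q}^{q/2},
\end{equation}
and we apply the Frobenius bound in \eqref{eq:proj} to $F\Sigma^{q/2}$. \qed

\subsection{Proof of Theorem \ref{thm:subspace}}

Throughout this subsection $E$ is the range of $U$, and $T$ is a sub-Gaussian sketching matrix with the same entry law as $S$, with $n$ columns and with rows $s_1^*,s_2^*,\dots$. The real coordinates of $T$, and those of each $s_i$, are independent, and each has the law of $\xi/\sqrt\beta$ or $-\xi/\sqrt\beta$.

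\subsubsection*{Small ball probabilities and arithmetic structure}

By the Paley--Zygmund and Chebyshev inequalities, there is $a=a(K)\ge1$ such that the event $\{|\xi|\le a,\ |\xi'|\le a,\ |\xi-\xi'|\ge\sqrt2/a\}$ has probability at least $1/a$. Let $\eta$ have the law of $(\xi-\xi')/\sqrt\beta$ conditioned on this event, so that $1/a\le|\eta|\le2a$. For a vector or matrix $x$ with real coordinates $x_j$, define
\[
\rho(x)=\Big(\sum_j\E\sin^2(\eta x_j/2)\Big)^{1/2}.
\]
Since the sine is $1$-Lipschitz, $\rho$ is $a$-Lipschitz.

The first lemma is an Esseen-type bound with an exponential weight. The weight will let us control norms of $T$ on events of very small probability.

\begin{lemma}\label{lem:esseen}
Let $T$ be $m\times n$, and let $\mathcal L\subset\F^{m\times n}$ be a real subspace of real dimension $k$. Suppose that $\rho(\Theta)\ge\min(\gamma\|\Theta\|_F,A)$ for all $\Theta\in\mathcal L$ with $\|\Theta\|_F<D$. Then for all $\Xi\in\F^{m\times n}$ and $\eps>0$,
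\[
\E\exp\Big(\langle T,\Xi\rangle-\frac{\|P_{\mathcal L}T\|_F^2}{2\eps^2}\Big)\le e^{C\|\Xi\|_F^2}\Big[(C\eps/\gamma)^k+e^{-cA^2}+2^ke^{-\eps^2D^2/4}\Big],
\]
where $P_{\mathcal L}$ is the orthogonal projection onto $\mathcal L$.
\end{lemma}

\begin{proof}
Let $z,z'$ be independent copies of one real coordinate of $T$, and let $\mu=\E e^{wz}\le e^{K^2w^2/2}$. For real $w$ and $x$,
\[
|\E e^{(w+ix)z}|^2=\mu^2-2\,\E\big[e^{w(z+z')}\sin^2(x(z-z')/2)\big].
\]
If $|w|\le1$, restrict the last expectation to the event that defines $\eta$. The right side is then at most $\mu^2(1-2c\,\E\sin^2(\eta x/2))$ with $c=a^{-1}e^{-2a-K^2}$. If $|w|>1$, it is at most $\mu^2\le\mu^2\exp(2w^2-2c\,\E\sin^2(\eta x/2))$. Multiplying over the coordinates gives
\[
\big|\E e^{\langle T,\Xi\rangle+i\langle T,\Theta\rangle}\big|\le\exp\big(C\|\Xi\|_F^2-c\rho(\Theta)^2\big).
\]
Let $g$ be a standard Gaussian vector in $\mathcal L$. Then $\exp(-\|P_{\mathcal L}T\|_F^2/2\eps^2)=\E_ge^{i\langle T,g/\eps\rangle}$, so it suffices to note that
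\[
\E e^{-c\rho(g/\eps)^2}\le\E e^{-c\gamma^2\|g\|_F^2/\eps^2}+e^{-cA^2}+\Prob(\|g\|_F\ge\eps D).
\]
The first term is at most $(C\eps/\gamma)^k$. The last is bounded using $\E e^{\|g\|_F^2/4}=2^{k/2}$.
\end{proof}

Let $e_j$ run over the real coordinate vectors of $\F^n$ and put $p_j=|P_Ee_j|^2$. Then $0\le p_j\le1$ and $\sum_jp_j=\beta r$.

\begin{lemma}\label{lem:volume}
For all $R,\theta>0$, the set $\{x\in E:|x|\le R\sqrt r,\ \rho(x)\le\theta\sqrt r\}$ has $\beta r$-dimensional volume at most $(C\theta(1+R))^{\beta r}$.
\end{lemma}

\begin{proof}
Discard the indices with $p_j=0$ and let $u_j=P_Ee_j/\sqrt{p_j}$. For $x\in E$ we have $x_j=\sqrt{p_j}\langle x,u_j\rangle$, and hence $\sum_jp_j\langle x,u_j\rangle^2=|x|^2$. Lemma \ref{lem:bl} gives
\[
\int_Ee^{-|x|^2/R^2-\rho(x)^2/\theta^2}dx\le\prod_j\Big(\int_\R f_j\Big)^{p_j},\qquad f_j(z)=\exp\Big(-\frac{z^2}{R^2}-\frac{\E\sin^2(\eta\sqrt{p_j}z/2)}{p_j\theta^2}\Big).
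\]
By Jensen's inequality it suffices to bound $\int f_j$ with $\eta$ fixed. The factor containing the sine then has period $2\pi/(|\eta|\sqrt{p_j})\ge\pi/a$. Since $|\sin u|\ge2|u|/\pi$ for $|u|\le\pi/2$, its integral over one period is at most $\int_\R e^{-z^2/(\pi a\theta)^2}dz\le C\theta$. The suprema of $e^{-z^2/R^2}$ over consecutive periods add up to at most $C(1+R)$. Thus $\int f_j\le C\theta(1+R)$. Finally, the integrand on the left is at least $e^{-2r}$ on the set in question.
\end{proof}

\begin{lemma}\label{lem:structure}
There are constants $\gamma,\alpha,c_1\in(0,1)$ such that the following holds. If $1\le h\le r/2$ and $T$ has $r-h$ rows, then with probability at least $1-Ce^{-cr}$ the space $H=E\cap\ker T$ satisfies
\begin{equation}\label{eq:unstructured}
\rho(x)\ge\min(\gamma|x|,\alpha\sqrt r)\qquad\text{for all }x\in H\text{ with }|x|\le\sqrt r\,e^{c_1r/h}.
\end{equation}
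\end{lemma}

\begin{proof}
We first choose $\gamma$ and an auxiliary constant $\tau\in(0,1)$, then $\alpha\le\tau$, and then $c_1$. We may assume that $r$ is large in terms of all four.

\emph{Short vectors.} Let $\mathcal K$ be the set of all $x/|x|$ with $x\in E$, $|x|\le\tau\sqrt r$ and $\rho(x)<\gamma|x|$. Split such an $x$ as $x'+x''$, where $x'$ retains the real coordinates of modulus at most $1/a$. On these coordinates $\sin^2(\eta x_j/2)\ge x_j^2/(16a^2)$, so $|x'|\le4a\gamma|x|$. Also $\sum_j|x''_j|\le a|x|^2\le a\tau\sqrt r\,|x|$.

Let $g$ be the projection onto $E$ of a standard Gaussian vector in $\R^{\beta n}$, so that $g_j\sim N(0,p_j)$. Separating the coordinates with $|g_j|\le\tau^{-1/2}$ from the others, we obtain
\[
\E\sup_{v\in\mathcal K}|\langle g,v\rangle|\le4a\gamma\,\E|g|+a\sqrt{\tau r}+\Big(\tau\sum_j\E g_j^4\Big)^{1/2}\le C(\gamma+\sqrt\tau)\sqrt r .
\]
Apply Lemma \ref{lem:deviation}, with $u$ a small multiple of $\sqrt r$, to the real matrix with rows $\sqrt\beta s_i\in\R^{\beta n}$. This matrix has at least $r/2$ rows and annihilates $\ker T$. Hence, for small $\gamma$ and $\tau$, we have $\mathcal K\cap\ker T=\emptyset$ with probability at least $1-2e^{-cr}$. By Lemma \ref{lem:norm}, we also have $\|TU\|\le C\sqrt r$ with probability at least $1-e^{-r}$. Call the intersection of these two events $\mathcal E$. In the rest of the proof, $C$ and $c$ do not depend on $\alpha$ or $c_1$.

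\emph{Long vectors.} Call $x$ \emph{bad} if $\rho(x)<\min(\gamma|x|,\alpha\sqrt r)$. Let $D$ run over the at most $Cr$ numbers $2^i\tau\sqrt r$, $i\ge0$, that do not exceed $\sqrt re^{c_1r/h}$. Let $\Sigma_D$ be the set of bad $x\in E$ with $D\le|x|<2D$ such that the line $\F x$ contains no bad vector of norm less than $D$. If $\mathcal E$ holds and \eqref{eq:unstructured} fails, then $\ker T$ meets some $\Sigma_D$.

Fix $D$, put $\eps=\alpha\sqrt r/D\le1$, and let $\mathcal N$ be a maximal $\alpha\sqrt r$-separated subset of $\Sigma_D$. The open balls in $E$ of radius $\alpha\sqrt r/2$ around its points are disjoint, and each has volume at least $(\alpha/2)^{\beta r}$. They lie in the set of Lemma \ref{lem:volume} with $R=3D/\sqrt r\ge3\tau$ and $\theta=2a\alpha$. Therefore
\[
|\mathcal N|\le(CD/\sqrt r)^{\beta r}=(C\alpha/\eps)^{\beta r}.
\]
If $\mathcal E$ holds and $\ker T$ meets $\Sigma_D$, then $|Ty|\le C\alpha r$ for some $y\in\mathcal N$, so $v=y/|y|$ satisfies $|Tv|\le C\eps\sqrt r$. For fixed $y$, Lemma \ref{lem:esseen} applied to a single row and the line $\F v^*$ gives
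\[
\E e^{-|s_i^*v|^2/2\eps^2}\le(C\eps)^\beta+5e^{-c\alpha^2r}\le(C\eps)^\beta .
\]
The last step holds because $\eps\ge\alpha e^{-c_1r}$, once $c_1$ is small and $r$ is large in terms of $\alpha$. By independence of the rows and Markov's inequality, $\Prob(|Tv|\le C\eps\sqrt r)\le C^r\eps^{\beta(r-h)}$. Since $\eps^{-h}\le\alpha^{-r/2}e^{c_1r}$, we conclude that
\[
\Prob(\mathcal E,\ \Sigma_D\cap\ker T\ne\emptyset)\le(C\alpha)^{\beta r}\eps^{-\beta h}\le(C\sqrt\alpha)^{\beta r}.
\]
Choose $\alpha$ so that this is at most $e^{-r}$, and sum over $D$.
\end{proof}

From now on, an $h$-dimensional $\F$-subspace $H$ is called \emph{unstructured} if it satisfies \eqref{eq:unstructured}.

\begin{lemma}\label{lem:block}
There is a constant $c_2$ such that the following holds. Let $V$ be an isometry onto a fixed unstructured subspace $H$ of dimension $h$, let $T$ have $m$ rows, and put $k=\max(m,h)$. Let $M$ be a fixed matrix with $\|M\|\le1$ and $\|M\|_F^2\le k$. Define
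\[
\sigma=\frac{\sigma_{\min}(TV)}{\sqrt k},\qquad N=\max\Big(1,\frac{\|TV\|}{\sqrt k},\frac{\|TM\|}{\sqrt k}\Big).
\]
Then $\E[N^k\one\{\sigma\le\eps\}]\le C^k\eps^{\beta(|m-h|+1)}$ for all $\eps\ge e^{-c_2r/k}$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:norm} gives $\E N^k\le C^k$, so we may assume $\eps\le1$. Let $j=\min(m,h)$, and let the $k\times j$ matrix $B$ be $TV$ if $m\ge h$ and $(TV)^*$ otherwise. For a unit vector $y\in\F^j$ we have $|By|=\|P_{\mathcal L}T\|_F$, where $\mathcal L=\{z(Vy)^*:z\in\F^m\}$ in the first case and $\mathcal L=\{yx^*:x\in H\}$ in the second. In both cases $\mathcal L$ has real dimension $\beta k$, and the adjoint of each row of each $\Theta\in\mathcal L$ lies in $H$.

Summing the square of \eqref{eq:unstructured} over the rows shows that Lemma \ref{lem:esseen} applies with $A=\alpha\sqrt r$ and $D=\sqrt re^{c_1r/k}$. For small $c_2$ we have $\eps D\ge\sqrt r$, and $\eps^{\beta k}\ge e^{-2c_2r}$ exceeds both $e^{-cA^2}$ and $e^{-r/4}$. Hence the event $\mathcal A_y=\{|By|\le2\eps\sqrt k\}$ satisfies $\E[e^{\langle T,\Xi\rangle}\one_{\mathcal A_y}]\le C^k\eps^{\beta k}e^{C\|\Xi\|_F^2}$ for all $\Xi$. By Lemma \ref{lem:norm},
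\[
\Prob(\mathcal A_y,\ N\ge u)\le C^k\eps^{\beta k}e^{-cku^2}\qquad(u\ge1).
\]

A minimizer of $|By|$ can be taken to have a real first entry. The unit vectors with this property form a sphere of dimension $\beta(j-1)$. By Lemma \ref{lem:standard}, it has an $\eps/(2u)$-net with at most $C^k(u/\eps)^{\beta(j-1)}$ points. If $\sigma\le\eps$ and $N<2u$, then $\mathcal A_y$ holds for a point $y$ of this net. Splitting according to $u\le N<2u$ for $u=1,2,4,\dots$ gives
\[
\E[N^k\one\{\sigma\le\eps\}]\le C^k\eps^{\beta(k-j+1)}\sum_u\big(2u^3e^{-cu^2}\big)^k\le C^k\eps^{\beta(k-j+1)}.\qedhere
\]
\end{proof}

In particular, if $m\le h/2$, then $\Prob(\sigma\le\eps)\le C^h\eps^{h/2}$ for $e^{-c_2r/h}\le\eps\le1$. Integrating this bound, we find a constant $c_3\le1/2$ such that, whenever $2m\le h$ and $8\le h\le c_3r$,
\begin{equation}\label{eq:negative}
\Prob(\sigma\le e^{-c_2r/h})\le e^{-cr},\qquad \big\|\sigma^{-2}\one\{\sigma>e^{-c_2r/h}\}\big\|_{L^{h/8}}\le C .
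\end{equation}

\subsubsection*{Adding rows one at a time}

The next identity is a form of the classical row-by-row update of the pseudo-inverse \cite{greville}. Let $E_k=\{x\in E:s_1^*x=\dots=s_k^*x=0\}$, let $P_k$ be the orthogonal projection onto $E_k$, and put $\chi_k=|P_ks_{k+1}|^2$.

\begin{lemma}\label{lem:recursion}
Let $W\ne0$ satisfy $U^*W=0$. Put $W_0=W$ and $W_{k+1}=W_k-\chi_k^{-1}P_ks_{k+1}s_{k+1}^*W_k$, with $W_{k+1}=W_k$ if $\chi_k=0$. Let $\zeta_k=|W_k^*s_{k+1}|^2/\|W_k\|_F^2$. Then $P_kW_k=0$ for all $k$. If $T$ has $m$ rows and $\chi_0,\dots,\chi_{m-1}>0$, then
\[
\|W-U(TU)^\dagger TW\|_F^2=\|W\|_F^2\prod_{k=0}^{m-1}\Big(1+\frac{\zeta_k}{\chi_k}\Big).
\]
\end{lemma}

\begin{proof}
The vector $P_ks_{k+1}$ lies in $E_k\cap E_{k+1}^\perp$. By induction, the columns of $W_k-W$ lie in $E\cap E_k^\perp$, so $P_kW_k=0$. The two terms defining $W_{k+1}$ are therefore orthogonal, which gives $\|W_{k+1}\|_F^2=\|W_k\|_F^2(1+\zeta_k/\chi_k)$. When all $\chi_k$ are positive, induction also gives $s_i^*W_k=0$ for $i\le k$, and $TU$ has full row rank. Both $W_m$ and $W-U(TU)^\dagger TW$ are then annihilated by $T$, and the columns of their difference lie in $E\cap E_m^\perp$. As $T$ is injective on that space, the two matrices are equal.
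\end{proof}

\begin{lemma}\label{lem:wide}
There is an integer constant $L_0\ge32$ such that the following holds. Let $p\ge2$ and $L_0p\le b\le c_3r/2$, let $T$ have $r-b$ rows, and put $M=U(TU)^\dagger$. For a unit vector $w\perp E$, define
\[
w_T=w-MTw,\qquad \Lambda_w=1+\frac b{\sqrt r}\|M\|+\sqrt{\frac br}\,\big(\|M\|_F+|w_T|\big).
\]
There is an event $\cG_T$, determined by $T$ and the same for all $w$, with $\Prob(\cG_T)\ge1-Ce^{-cr}$. On this event $TU$ has full row rank and $E\cap\ker T$ is unstructured. Moreover, $\E[\Lambda_w^p\one_{\cG_T}]\le C^p$ for every $w$.
\end{lemma}

\begin{proof}
Write $q=p/2$.

\emph{The residual.} For $0\le k<r-b$ put $h=r-k$. Let $\mathcal B_k$ be the event that $\dim E_k=h$ and that
\[
\chi_k\ge h/2\quad\text{if }h>c_3r;\qquad\qquad E_k\text{ is unstructured and }\chi_k>he^{-2c_2r/h}\quad\text{if }h\le c_3r .
\]
By Lemmas \ref{lem:standard} and \ref{lem:structure}, and by \eqref{eq:negative} with $m=1$, we have $\Prob(\dim E_k=h,\ \mathcal B_k^c)\le Ce^{-cr}$. On $\mathcal B_k$ we have $\dim E_{k+1}=h-1$. Hence $\mathcal B=\bigcap_k\mathcal B_k$ has probability at least $1-Ce^{-cr}$, and $TU$ has full row rank on $\mathcal B$.

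Apply Lemma \ref{lem:recursion} with $W=w$. Let $\nu_k=\zeta_k/\chi_k$ on $\mathcal B_k$ and $\nu_k=0$ otherwise. Condition on the first $k$ rows and drop the index $k$. We may assume that $E_k$ meets the requirements of $\mathcal B_k$, since otherwise $\nu=0$. Lemma \ref{lem:standard} and \eqref{eq:negative} give
\[
\E\zeta=1,\quad\E e^{c\zeta}\le2,\quad\|\chi-h\|_{L^2}\le C\sqrt h,\quad\Prob(\chi<h/2)\le2e^{-ch},\quad\|\one_{\mathcal B_k}/\chi\|_{L^{h/8}}\le C/h .
\]
Now use $1/\chi=1/h+(h-\chi)/(h\chi)$, the bound $8q\le h/8$, and H\"older's inequality. For large $L_0$ we obtain
\[
\E\nu\le\frac1h+\frac C{h^{3/2}},\qquad\|\nu\|_{L^4}\le\frac Ch,\qquad\|\nu\|_{L^{4q}}\le\frac{Cq}h\le1 .
\]
Splitting according to whether $\chi\ge h/2$, we also get
\[
\E(1+\nu)^{2q}\le\E e^{4q\zeta/h}+\Prob(\chi<h/2)^{1/2}\,\|1+\nu\|_{L^{4q}}^{2q}\le2+2e^{-ch/2}4^q\le C,
\]
again because $h\ge2L_0q$. Taylor's formula gives $(1+\nu)^q\le1+q\nu+q^2\nu^2(1+\nu)^q$. By the Cauchy--Schwarz inequality,
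\[
\E(1+\nu)^q\le1+\frac qh+\frac{Cq}{h^{3/2}}+\frac{Cq^2}{h^2}.
\]
It is essential here that the coefficient of $q/h$ is exactly one. The bound is deterministic, so we can multiply it over $h=b+1,\dots,r$ by successive conditioning:
\begin{equation}\label{eq:wT}
\E[|w_T|^p\one_{\mathcal B}]\le\E\prod_k(1+\nu_k)^q\le(r/b)^qe^{Cq+Cq^2/b}\le(Cr/b)^q .
\end{equation}

\emph{The pseudo-inverse.} On $\mathcal B$ we have $M^*M=(TUU^*T^*)^{-1}$. For a nonempty set $I$ of at most $b$ row indices, let $M^{(I)}$ consist of the corresponding columns of $M$, and let $H_I=E\cap\ker T_{I^c}$. On $\mathcal B$ this space has dimension $h=b+|I|$, where $2|I|\le h\le c_3r$. By the Schur complement formula, $(M^{(I)})^*M^{(I)}=(T_IP_{H_I}T_I^*)^{-1}$. Thus $\|M^{(I)}\|^2=1/(h\sigma_I^2)$, where $\sigma_I$ is the quantity $\sigma$ of Lemma \ref{lem:block} for $T_I$ and $H_I$.

Let $\mathcal C_I$ be the event that $H_I$ has dimension $h$, that it is unstructured, and that $\sigma_I>e^{-c_2r/h}$. Since $T_I$ is independent of $H_I$, Lemma \ref{lem:structure} and \eqref{eq:negative} give
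\[
\Prob(\mathcal B\setminus\mathcal C_I)\le Ce^{-cr},\qquad\big\|\,\|M^{(I)}\|^2\one_{\mathcal B\cap\mathcal C_I}\big\|_{L^q}\le C/b .
\]
Fix a partition of the row indices into at most $r/b$ sets of size at most $b$. Let $\cG_T$ be the intersection of $\mathcal B$, the events $\mathcal C_I$ for all singletons and all parts of the partition, and the event of Lemma \ref{lem:structure} for $T$. We have $\|M\|_F^2=\sum_i\|M^{(\{i\})}\|^2$, and $\|M\|^2\le\sum_I\|M^{(I)}\|^2$ with the sum over the partition. By Minkowski's inequality, their $L^q$ norms on $\cG_T$ are at most $Cr/b$ and $Cr/b^2$, respectively. Together with \eqref{eq:wT}, this proves the lemma.
\end{proof}

\subsubsection*{Averaging over omitted rows}

We now prove Theorem \ref{thm:subspace}. Constant factors in \eqref{eq:inv} and \eqref{eq:proj}, and union bounds over a fixed number of events, can be absorbed into $C$. We may assume that $\ell$ is large. By appending zero rows to $U$ and $W$ and independent columns to $S$, we may assume $n>\ell$. Since $\Pi U=0$ when $SU$ has rank $r$, we may also assume $U^*W=0$ and $W\ne0$.

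\medskip\noindent\emph{Case 1: $d\le c_4\ell$, where the small constant $c_4$ is chosen last.} Put
\[
p=2\beta d,\qquad b=6L_0d,\qquad m=b+d-1,\qquad t_0=e^{c_2r/m}.
\]
Then $2p\le b\le m\le2b$ and $\ell-m=r-b$. For small $c_4$ we have $r\ge\ell/2$ and $b\le c_3r/2$, so Lemma \ref{lem:wide} applies with the exponent $3\beta d$. Define
\[
\Delta=\max\Big(1,\ \frac b{\sqrt r}\|(SU)^\dagger\|,\ \sqrt{\frac br}\|(SU)^\dagger\|_F\Big)
\]
if $SU$ has rank $r$, and $\Delta=\infty$ otherwise.

\emph{One block of omitted rows.} Fix a unit vector $w\perp E$ and a set $J$ of $m$ row indices. Let $T=S_{J^c}$, and write $M$, $w_J$, $\Lambda$ and $\cG_J$ for the objects given by Lemma \ref{lem:wide}. Condition on $T$ and suppose that $\cG_J$ holds. Let $V$ be an isometry onto the $b$-dimensional space $E\cap\ker T$. The matrix
\[
\widehat M=\Lambda^{-1}\Big[\ \frac b{\sqrt r}M,\ \ \sqrt{\frac br}\,w_J\ \Big]
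\]
satisfies $\|\widehat M\|\le1$ and $\|\widehat M\|_F^2\le b$. Let $\sigma$ and $N$ be the quantities of Lemma \ref{lem:block} for $S_J$, $V$ and $\widehat M$, and put $R_J=\Lambda N\ge1$. Since $Tw_J=0$, the vector $Sw_J$ is supported on $J$, and
\begin{equation}\label{eq:wJ}
|w_J|\le\sqrt{r/b}\,R_J,\qquad|Sw_J|\le\sqrt{2r}\,R_J .
\end{equation}

If $\sigma>0$, every $x\in E$ can be recovered from $Sx$ by
\[
x=MTx+V(S_JV)^\dagger(S_Jx-S_JM\,Tx).
\]
The right side is a linear map applied to $Sx$, and $U(SU)^\dagger$ is this map composed with the orthogonal projection onto the range of $SU$. The second summand of the map has rank at most $b$ and spectral norm at most
\[
\frac{1+\|S_JM\|}{\sigma\sqrt m}\le\frac{2\sqrt r}{b}\cdot\frac{R_J}{\sigma}.
\]
Using $\sigma\le N$ for the first summand, we conclude that $\Delta\le3R_J/\sigma$.

Let $0<t\le t_0$. If $\Delta>t$ and $u\le N<2u$, then $\sigma\le6\Lambda u/t$ and $N^p\le u^{-p}N^m$. The threshold $6\Lambda u/t$ is at least $e^{-c_2r/m}$, and $m-b+1=d$. Summing the bound of Lemma \ref{lem:block} over $u=1,2,4,\dots$ gives
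\[
\E\big[R_J^p\one\{\Delta>t\}\,\big|\,T\big]\le\Lambda^p\sum_uu^{-p}C^m(6\Lambda u/t)^{\beta d}\le C^d\Lambda^{3\beta d}t^{-\beta d}.
\]
By Lemma \ref{lem:wide}, it follows that $\E[\one_{\cG_J}R_J^p\one\{\Delta>t\}]\le C^dt^{-\beta d}$.

\emph{Averaging.} Fix a family $\mathcal J$ of $\lfloor\ell/m\rfloor\ge r/(4b)$ disjoint sets of $m$ row indices. The event $\cG=\bigcap_{J\in\mathcal J}\cG_J$ has probability at least $1-Ce^{-c\ell}$ and does not depend on $w$. On $\cG$ put
\[
\bar w=\frac1{|\mathcal J|}\sum_{J\in\mathcal J}w_J,\qquad R_w=\Big(\frac1{|\mathcal J|}\sum_{J\in\mathcal J}R_J^p\Big)^{1/p}.
\]
The vectors $Sw_J$ have disjoint supports. Hence \eqref{eq:wJ} and $p\ge2$ give
\[
|\bar w|\le\sqrt{r/b}\,R_w,\qquad|S\bar w|^2\le2rR_w^2/|\mathcal J|\le8bR_w^2 .
\]
Since $\bar w-w\in E$, on $\cG\cap\{\Delta<\infty\}$ we have
\begin{equation}\label{eq:Piw}
|\Pi w|=|\Pi\bar w|\le|\bar w|+\|(SU)^\dagger\|\,|S\bar w|\le4\sqrt{r/b}\,R_w\Delta .
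\end{equation}
Moreover, $R=R_w$ satisfies
\begin{equation}\label{eq:good}
R\ge1,\qquad\E\big[\one_{\cG}R^p\one\{\Delta>t\}\big]\le C^dt^{-\beta d}\quad(0<t\le t_0).
\end{equation}
For any $R$ with this property and any $t\le t_0$,
\[
\Prob(\cG,\ R\Delta>t)\le\sum_{u=1,2,4,\dots}\Prob\Big(\cG,\ R\ge u,\ \Delta>\frac t{2u}\Big)\le C^d\sum_uu^{-p}(2u/t)^{\beta d}\le C^dt^{-\beta d}.
\]
At $t=t_0$ the right side is at most $C^de^{-c_2r/(12L_0)}$, which is at most $e^{-c\ell}$ when $c_4$ is small. By monotonicity in $t$,
\begin{equation}\label{eq:tail}
\Prob(\cG^c)+\Prob(\cG,\ R\Delta>t)\le(C/t)^{\beta d}+Ce^{-c\ell}\qquad\text{for all }t\ge1 .
\end{equation}
As $R\ge1$, this proves the rank assertion and \eqref{eq:inv}.

\emph{From vectors to matrices.} Let $\lambda_1\ge\lambda_2\ge\dots$ be the nonzero singular values of $W$, with left singular vectors $w_j$. Define $R$ by $R^p=\sum_j\lambda_j^2R_{w_j}^p/\|W\|_F^2$. It satisfies \eqref{eq:good}, and \eqref{eq:Piw} and Jensen's inequality give $\|\Pi W\|_F\le4\sqrt{r/b}\,R\Delta\|W\|_F$. The Frobenius bound in \eqref{eq:proj} now follows from \eqref{eq:tail}.

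For the spectral bound, divide the $w_j$ into consecutive groups of size $d$, the last possibly smaller. Let $\omega_i$ be the largest $\lambda_j^2$ in group $i$, so that $\omega:=\sum_i\omega_i\le\|W\|^2+\|W\|_F^2/d$. Let $\mathcal N_i$ be a $\frac12$-net, with at most $5^{\beta d}$ points, of the unit sphere in the span of group $i$. Then
\[
\|\Pi W\|^2\le4\sum_i\omega_i\max_{w\in\mathcal N_i}|\Pi w|^2\le64\,\frac rb\,\omega R^2\Delta^2,\qquad\text{where}\quad R^p=\sum_i\frac{\omega_i}\omega\sum_{w\in\mathcal N_i}R_w^p .
\]
This $R$ also satisfies \eqref{eq:good}, because $5^{\beta d}$ is absorbed into $C^d$. Again \eqref{eq:tail} applies.

\medskip\noindent\emph{Case 2: $d>c_4\ell$.} Enlarge $E$ to a subspace of dimension $\ell-\lfloor c_4\ell\rfloor+1$, and apply Case 1 to it with $t$ a large constant. With probability at least $1-Ce^{-c\ell}$, we get $|Sx|\ge c\sqrt\ell\,|x|$ on the larger subspace, and hence on $E$. By Lemmas \ref{lem:standard} and \ref{lem:norm}, with probability of the same form,
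\[
\|SW\|_F\le C\sqrt\ell\,\|W\|_F,\qquad\|SW\|\le C(\sqrt\ell\,\|W\|+\|W\|_F).
\]
Since $d\le\ell$, these estimates give \eqref{eq:inv} and \eqref{eq:proj} for all $t\ge C$. For smaller $t$ the statement is vacuous. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

Condition on $(\tilde S,\tilde Z)$ and use \eqref{eq:error} and \eqref{eq:W}. Lemma \ref{lem:gaussfacts}(1) bounds the term containing $Z$ with probability $1-\epsilon$.

Let $F\in\mathbb C^{n_1\times m_0}$ be an isometry with $Q^*F=0$ whose range contains that of $W$. The kernel of $S$ within the range of $[Q,F]$ is a uniformly distributed $m_0$-dimensional subspace of an $(r+m_0)$-dimensional space. Let $V$ be an isometry onto it. The columns of $\Pi F$ lie in this kernel, and $F^*\Pi F=I$. Hence $\Pi F=V(F^*V)^{-1}$. The singular values of $F^*V$ are distributed as those of an $m_0\times m_0$ corner of a Haar unitary matrix of order $r+m_0$. By Lemma \ref{lem:gaussfacts}(2), $\|\Pi F\|\le\sqrt{rm_0/\delta_1}$ with probability at least $1-\delta_1$, and \eqref{eq:anynorm} gives the first claim. This is the argument of \cite{msz}, carried out in a smaller space.

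For the second claim, apply Lemma \ref{lem:recursion} with $T=S$, $U=Q$ and any fixed $W'\ne0$ with $Q^*W'=0$. Given the first $k$ rows, $\zeta_k$ and $\chi_k$ are independent because $P_kW'_k=0$. Also $\E\zeta_k=1$, and $\chi_k$ has the Gamma law with shape $r-k$ and scale one. The product $A$ of the first $r-1$ factors therefore has mean $\prod_{h=2}^r(1+\frac1{h-1})=r$. The last denominator $\chi_{r-1}$ is exponential, so given the first $r-1$ rows,
\[
\Prob\Big(A\Big(1+\frac{\zeta_{r-1}}{\chi_{r-1}}\Big)>x\Big)\le\min\Big(1,\frac A{(x-A)_+}\Big)\le\frac{2A}x .
\]
Thus $\|\Pi W'\|_F^2\le(2r/\delta_1)\|W'\|_F^2$ with probability at least $1-\delta_1$. This settles $q=2$, and \eqref{eq:schatten} settles $1\le q<2$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $[U_0,U_1,U_2]$ be an isometry whose blocks have $r_0$, $r_0$ and $r-r_0$ columns, and let $X_0=U_0V_0^*$. Write $\tilde G=V_0^*\tilde S^*=F\Sigma F_1^*$ with $\Sigma=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_{r_0})$, and complete $F_1$ to a unitary matrix $[F_1,F_2]$. Put $\theta=\lambda_{r_0}$ and
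\[
\tilde Z^*=\theta\,U_1DF_1^*+\theta r^{-1/2}\,U_2F_2^*,
\]
where $D=\operatorname{diag}(0,\dots,0,1)$ for the Frobenius norm and $D=I$ for the spectral norm. In both cases $\gn{\tilde Z}\le\sqrt2\,\theta$. The range of $Q$ is spanned by the $r$ orthogonal columns of $[U_0F\Sigma+\theta U_1D,\ U_2]$. Therefore $W=(I-QQ^*)X_0$ has singular values $\theta D_{ii}/\sqrt{\lambda_i^2+\theta^2}\ge\theta D_{ii}/(\sqrt2\lambda_i)$. It follows that
\begin{equation}\label{eq:Wlower}
\|W\|\ge\tfrac12\|\tilde G^\dagger\|\,\gn{\tilde Z},\qquad\text{and in the spectral case also}\qquad\|W\|_F\ge\tfrac12\|\tilde G^\dagger\|_F\|\tilde Z\| .
\end{equation}

The matrix $G=SQ$ is Gaussian and independent of $\tilde S$. With probability at least $1/4$, the conclusion of Lemma \ref{lem:gausslower} holds for both $G$ and $\tilde G^*$. Condition on such $\tilde S$ and $G$. Since $Q^*W=0$, the matrix $SW$ is distributed as $S'W$ with a fresh Gaussian $S'$. Hence
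\[
\E\|G^\dagger SW\|_F^2=\|G^\dagger\|_F^2\|W\|_F^2,\qquad\E\|G^\dagger SW\|^2\ge\max\big(\|G^\dagger\|_F^2\|W\|^2,\ \|G^\dagger\|^2\|W\|_F^2\big),
\]
where the inequality comes from testing on top singular vectors of $W$ and of $G^\dagger$. The two terms of $\Pi W=W-QG^\dagger SW$ have orthogonal ranges, and $1+r/d\ge\ell/d$. By Lemma \ref{lem:gaussfacts}(4), each of the bounds
\[
\|\Pi W\|_F\ge c\sqrt{\ell/d}\,\|W\|_F,\qquad\|\Pi W\|\ge c\sqrt{\ell/d}\,\big(\|W\|+\|W\|_F/\sqrt d\big)
\]
holds with conditional probability at least $c$. With \eqref{eq:Wlower}, this gives the first term of the claimed lower bound.

Finally, let $y$ be a unit vector with $|G^\dagger y|=\|G^\dagger\|\ge c\sqrt\ell/d$, and let $Z=\pm\lambda\gn{\tilde Z}\,ye_1^*$. By the triangle inequality, for one of the two signs the norm of \eqref{eq:error} is at least that of each of its two terms. We choose that sign. \qed

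\subsection{Proof of Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:approx}]
Let $V_1\in\F^{n_2\times r_0}$ be an isometry with $X_1=X_1V_1V_1^*$, and put $\tilde\Pi=I-V_1(\tilde SV_1)^\dagger\tilde S$. When $\tilde SV_1$ has rank $r_0$, we have $\tilde\Pi X_1^*=0$, and so
\[
X_0^*-V_1(\tilde SV_1)^\dagger\tilde Y=\tilde\Pi(X_0-X_1)^*-V_1(\tilde SV_1)^\dagger\tilde Z .
\]
Multiply on the right by $I-QQ^*$, which annihilates $\tilde Y$. By Theorem \ref{thm:subspace} applied to $\tilde S$ and $V_1$, outside an event of probability $(C/\tilde t)^{\beta\tilde d}+Ce^{-cr}$ the matrix $W=(I-QQ^*)X_0$ satisfies
\[
\|W\|_F\le\tilde t\,(r/\tilde d)^{1/2}\|X_0-X_1\|_F+\tilde t\,(\sqrt r/\tilde d)\|\tilde Z\|_F .
\]
Identity \eqref{eq:error} does not use the rank of $X_0$. Condition on $(\tilde S,\tilde Z)$ and apply Theorem \ref{thm:subspace} to $S$, $Q$ and $W$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tensor}]
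Apply Theorem \ref{thm:main} in the Frobenius norm to each Fourier slice and take a union bound. The triangle inequality in $\R^{n_3}$ and Parseval's identity give the claim.
\end{proof}

\section{Conclusion}

We have determined, up to constants, how much the double sketch algorithm can amplify noise in the Frobenius and spectral norms. The answer depends on the rank and the two sketch sizes and not on the ambient dimension. The same upper bound holds for all sub-Gaussian sketching matrices, apart from an exponentially small failure probability.

Some questions remain. Theorem \ref{thm:lower} concerns this algorithm only and says nothing about other estimators. Our constants deteriorate as $K$ grows, so very sparse sketches are not covered. Subsampled Fourier and Hadamard sketches, which are also asked about in \cite{msz}, lack the independence of entries used in Lemma \ref{lem:esseen}. Lemma \ref{lem:recursion} and the averaging construction are deterministic and may be useful in those settings.

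\appendix
\section{Technical lemmas}

The first four lemmas are published results. The last two are proved here by standard methods.

\begin{lemma}[Geometric Brascamp--Lieb inequality, \cite{ball}]\label{lem:bl}
Let $u_j$ be unit vectors in a real Euclidean space $E$, and let $p_j>0$ satisfy $\sum_jp_j\langle x,u_j\rangle^2=|x|^2$ for all $x\in E$. For integrable $f_j\ge0$,
\[
\int_E\prod_jf_j(\langle x,u_j\rangle)^{p_j}dx\le\prod_j\Big(\int_\R f_j\Big)^{p_j}.
\]
\end{lemma}

\begin{lemma}[Matrix deviation inequality, \cite{lmpv}]\label{lem:deviation}
Let $A\in\R^{m\times N}$ have independent isotropic rows with sub-Gaussian norm at most $C$. Let $\mathcal K$ be a set of unit vectors and $g$ a standard Gaussian vector in $\R^N$. For $u\ge0$, with probability at least $1-2e^{-u^2}$,
\[
\sup_{v\in\mathcal K}\big||Av|-\sqrt m\big|\le C\Big(\E\sup_{v\in\mathcal K}|\langle g,v\rangle|+u\Big).
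\]
\end{lemma}

\begin{lemma}[Nets and quadratic forms]\label{lem:standard}\leavevmode
\begin{enumerate}
\item The unit sphere of $\R^N$ has a $\theta$-net with at most $(1+2/\theta)^N$ points, and one with at most $2N(1+2/\theta)^{N-1}$ points \cite[Proposition 2.1]{rv09}.
\item (Hanson--Wright inequality, \cite{rv13}.) If $x$ has independent centered real coordinates with sub-Gaussian norm at most $C$, then for every real matrix $A$ and $u\ge0$,
\[
\Prob(|x^TAx-\E x^TAx|>u)\le2\exp\big(-c\min(u^2/\|A\|_F^2,\ u/\|A\|)\big).
\]
\end{enumerate}
In particular, let $s^*$ be a row of a sub-Gaussian sketching matrix $S$ with $\ell$ rows. For a fixed unit vector $w$, orthogonal projection $P$ of rank $h$, and matrix $W$,
\begin{gather*}
\E e^{c|s^*w|^2}\le2,\qquad\big\||Ps|^2-h\big\|_{L^2}\le C\sqrt h,\\
\Prob(|Ps|^2<h/2)\le2e^{-ch},\qquad\Prob(\|SW\|_F^2>2\ell\|W\|_F^2)\le2e^{-c\ell}.
\end{gather*}
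\end{lemma}

\begin{lemma}[Gaussian and Haar matrices]\label{lem:gaussfacts}\leavevmode
\begin{enumerate}
\item An $r\times r$ complex Gaussian matrix $G$ satisfies $\Prob(\sigma_{\min}(G)\ge\theta/\sqrt r)=e^{-\theta^2}$ \cite{edelman}.
\item An $m\times m$ corner $A$ of a Haar unitary matrix of order $r+m$ satisfies $\Prob(\sigma_{\min}(A)\ge\sqrt{\delta/(rm)})\ge1-\delta$ \cite[Proposition C.3]{banks}.
\item If $G\in\F^{\ell\times j}$, $j\le\ell$, and $g\in\F^\ell$ are independent and Gaussian, then $|G^\dagger g|^2$ is distributed as the ratio of independent $\chi^2_{\beta j}$ and $\chi^2_{\beta(\ell-j+1)}$ variables (Hotelling's law).
\item A seminorm of a centered Gaussian vector is at least half of its $L^2$ norm with probability at least an absolute constant (Kahane--Khintchine and Paley--Zygmund inequalities).
\end{enumerate}
\end{lemma}

\begin{lemma}[Norms on an event]\label{lem:norm}
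Let $T$ be an $m\times n$ sub-Gaussian sketching matrix, let $k\ge m$, and let $M$ be fixed with $\|M\|\le1$ and $\|M\|_F^2\le k$. Suppose that an event $\mathcal A$ satisfies $\E[e^{\langle T,\Xi\rangle}\one_{\mathcal A}]\le\mu e^{C_0\|\Xi\|_F^2}$ for all $\Xi$, where $C_0$ depends only on $K$. Then
\[
\Prob(\mathcal A,\ \|TM\|\ge u\sqrt k)\le\mu\,C^ke^{-cku^2}\qquad(u\ge0).
\]
The hypothesis holds for the sure event with $\mu=1$.
\end{lemma}

\begin{proof}
Fix a unit vector $z\in\F^m$, let $\lambda^2=1/(4C_0)$, and let $g$ be a row vector with independent standard normal real coordinates. Then
\[
\E\big[e^{\lambda^2|z^*TM|^2/2}\one_{\mathcal A}\big]=\E_g\E\big[e^{\langle T,\lambda zgM^*\rangle}\one_{\mathcal A}\big]\le\mu\,\E_ge^{|gM^*|^2/4}\le\mu e^{\|M\|_F^2}\le\mu e^k .
\]
Apply Markov's inequality and take a union bound over a $\frac12$-net of vectors $z$, which has at most $5^{2k}$ points.
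\end{proof}

\begin{lemma}[Lower bounds for a Gaussian pseudo-inverse]\label{lem:gausslower}
Let $G\in\F^{\ell\times r}$ be Gaussian with $d=\ell-r+1\ge1$. With probability at least $1/2$, both $\|G^\dagger\|^2\ge\ell/(8d^2)$ and $\|G^\dagger\|_F^2\ge r/(4d)$ hold.
\end{lemma}

\begin{proof}
Let $\delta_i$ be the distance from column $i$ to the span of the other columns, so that $\E\delta_i^2=d$. We have $\|G^\dagger\|_F^2=\sum_i\delta_i^{-2}\ge r^2/\sum_i\delta_i^2$. By Markov's inequality, the second bound fails with probability at most $1/4$.

Write $G=[G_1,g]$ and $x=(-G_1^\dagger g,1)$. Then $|Gx|=\delta_r$, and this variable is independent of $x$. By Lemma \ref{lem:gaussfacts}(3), $\E|x|^{-2}=(d+1)/(\ell+1)$; this also holds for $r=1$, where $x=1$. Hence $\E\sigma_{\min}(G)^2\le d(d+1)/(\ell+1)\le2d^2/\ell$, and the first bound fails with probability at most $1/4$.
\end{proof}

\end{document}
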